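# Exact scalarization of multivariate robust stochastic dominance

Claude

*Autonomous unpublished manuscript*

**Abstract** Multivariate robust second-order stochastic dominance compares random vectors through a min-biaffine scalarization function, under every distribution in an ambiguity set. We ask how large the scalarizations must be if finitely many such relations are to express the agreement of all nondecreasing concave multivariate utility functions. We consider continuous outcomes with \(m\ge2\) criteria on a compact metric space, and an arbitrary weakly closed convex ambiguity set. The answer is governed by \(s\), the supremum of the support sizes of the extreme points of that set. An exact finite system exists if and only if \(s<\infty\). Scalarizations with \(s\) affine pieces, \((s-1)^2+1\) criteria and \(s(s-1)\) weights each then suffice. For every such ambiguity set, the first number is optimal, the second is optimal whenever that many criteria are present, and the third is optimal if \(m\ge s+2\). In particular, finitely many moment conditions always permit exact scalarization, whereas distributions with a common infinite support never do.

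**Keywords** Multivariate stochastic order · Distributional robustness · Min-biaffine scalarization · Extreme points · Moment conditions · Helly's theorem

**Mathematics Subject Classification** 90C15 · 60E15 · 52A35

## 1 Introduction

Second-order stochastic dominance ranks one random variable above another when all risk-averse decision makers agree. Dentcheva and Ruszczyński [1] made this relation a constraint in stochastic optimization.

For random vectors, one extension requires the agreement of all nondecreasing concave multivariate utility functions, as in Armbruster and Luedtke [2]. A weaker extension first reduces the vectors to scalars. Linear scalarization was studied in [3,4], and Noyan and Rudolf [5] introduced the more flexible min-biaffine functions.

A separate line of work requires dominance under every distribution in an ambiguity set [6], for instance a set defined by moment conditions [7]. Chen, Mei and Liu [8] combined this requirement with min-biaffine scalarization, and studied optimality conditions and discretization. In their model the decision maker chooses both the scalarization and the ambiguity set. This raises a question about how the two choices interact. *For a given ambiguity set, when does scalarization lose nothing, and how large must it then be?*

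Some related facts are known without ambiguity. With \(n\) scenarios, Strassen's theorem [9] and linear programming duality show that utility functions with \(n\) affine pieces suffice; see [2,10]. Linear projections do not determine the multivariate convex order, and recent counterexamples are given by Pinelis [11] and Guéant [12]. Grading convex tests by their number of pieces goes back to Blackwell's \(k\)-decision problems [13], and Johansen [14] showed that the extreme convex functions in the plane are dense. These results do not settle the robust question. Here the ambiguity set is prescribed, and a counterexample must pass all scalarized tests under all of its distributions at once.

We work with continuous outcomes having \(m\ge2\) criteria on a compact metric space, and with a weakly closed convex ambiguity set \(\mathcal Q\). Let \(s\) be the supremum of the support sizes of the extreme points of \(\mathcal Q\). We call a finite system of scalarizations exact if it reproduces the utility-based relation for all outcomes and benchmarks. We prove that such a system exists precisely when \(s<\infty\). In that case the optimal sizes are as follows, and one system attains all three.

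| Size of a scalarization | Least possible maximum over an exact system | Range |
|---|---|---|
| Affine pieces | \(s\) | \(m\ge2\) |
| Criteria used | \(\min\{m,(s-1)^2+1\}\) | \(m\ge2\) |
| Weights | \(s(s-1)\) | \(m\ge s+2\) |

The upper bounds combine classical tools: reduction to extreme points, Helly's theorem and transportation duality. The main contribution is that matching lower bounds hold for each individual ambiguity set.

Section 2 prepares the geometric tools. Section 3 defines exactness and constructs exact systems, and Section 4 proves the lower bounds. Section 5 evaluates \(s\) for standard ambiguity sets and returns to the optimization problem. Section 6 concludes.

## 2 Preliminaries

Inequalities between vectors are componentwise, and \(\mathbf 1\) is the vector of ones. We write \(\mathbb E_P[Z;B]=\mathbb E_P[Z1_B]\).

Let \(\Xi\) be a compact metric space, and let \(\mathcal P\) be the set of its Borel probability measures with the weak topology. Outcomes belong to \(\mathcal C^m=C(\Xi;\mathbb R^m)\), as in [8, Section 5]. Their components are called *criteria*. We denote by \(\mathcal U_m\) the set of nondecreasing concave functions \(\mathbb R^m\to\mathbb R\). The following assumption is in force throughout.

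**Assumption 2.1** The ambiguity set \(\mathcal Q\subset\mathcal P\) is nonempty, convex and weakly closed.

Thus \(\mathcal Q\) is compact, and we can define
\[
s=s(\mathcal Q)=\sup\{|\operatorname{supp}P| : P\text{ is an extreme point of }\mathcal Q\}\in\{1,2,\dots,\infty\}.
\]

We use three classical results.

- *Milman's theorem* [16]: if \(K\subset\mathcal Q\) is closed, then every extreme point of the closed convex hull of \(K\) belongs to \(K\).
- *Mazur's theorem* [17]: a continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set.
- *Helly's theorem*: if finitely many convex subsets of a \(D\)-dimensional affine space have empty intersection, then so does some subfamily of at most \(D+1\) of them.

The first lemma singles out one distribution by a function that takes many values on its support.

**Lemma 2.1** Let \(n\le s\) be a positive integer. There exist \(h\in\mathcal C^1\) and \(P_0\in\mathcal Q\) such that

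(i) \(\mathbb E_{P_0}[h]=0\), and \(\mathbb E_P[h]<0\) for all other \(P\in\mathcal Q\);

(ii) the law of \(h\) under \(P_0\) has at least \(n\) support points.

*Proof* Take an extreme point \(P_*\) with at least \(n\) support points, and disjoint closed balls \(F_1,\dots,F_n\) centered at \(n\) of them. The set
\[
O=\{P\in\mathcal Q:P(\operatorname{int}F_i)>0,\ i=1,\dots,n\}
\]
is relatively open and contains \(P_*\). By Milman's theorem, \(P_*\) is not in the closed convex hull of \(\mathcal Q\setminus O\). Separation gives \(g\in\mathcal C^1\) with
\[
\mathbb E_P[g]\le\mathbb E_{P_*}[g]-3,\qquad\forall P\in\mathcal Q\setminus O. \tag{1}
\]
If \(O=\mathcal Q\), take \(g=0\). Define
\[
\tilde g=\lfloor g\rfloor+\sum_{i=1}^n\frac{i}{n+1}1_{F_i}.
\]
This function is upper semicontinuous, takes finitely many values, and satisfies \(|\tilde g-g|\le1\). Choose continuous functions \(g_j\) decreasing pointwise to \(\tilde g\).

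Every maximizing measure in \(\sigma(f)=\max_{P\in\mathcal Q}\mathbb E_P[f]\) is a subgradient of \(\sigma\) at \(f\). By Mazur's theorem, there is therefore \(h_j\in\mathcal C^1\) with \(\|h_j-g_j\|_\infty\le1/j\) whose maximizing measure \(P_j\) is unique. Along a subsequence, the law of \((\xi,h_j(\xi))\) under \(P_j\) converges to a law \(\Gamma\) of a pair \((\xi,t)\). Its first marginal \(\bar P\) belongs to \(\mathcal Q\).

For \(j\ge i\) we have \(h_j\le g_i+1/i\). Hence \(t\le\tilde g(\xi)\), \(\Gamma\)-almost surely. On the other hand,
\[
\int t\,d\Gamma=\lim_j\mathbb E_{P_j}[h_j]\ge\lim_j\mathbb E_P[h_j]=\mathbb E_P[\tilde g],\qquad\forall P\in\mathcal Q.
\]
Taking \(P=\bar P\) shows that \(t=\tilde g(\xi)\) almost surely. Taking \(P=P_*\) then gives \(\mathbb E_{\bar P}[g]\ge\mathbb E_{P_*}[g]-2\), so \(\bar P\in O\) by (1).

On \(F_i\), the fractional part of \(\tilde g\) is \(i/(n+1)\). The law of \(t\) therefore has at least \(n\) atoms. For large \(j\) in the subsequence, the law of \(h_j\) under \(P_j\) charges \(n\) disjoint open intervals. Set \(P_0=P_j\) and \(h=h_j-\mathbb E_{P_j}[h_j]\). □

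**Lemma 2.2** Let \(h,P_0,n\) be as in Lemma 2.1. If \(P_j\in\mathcal Q\) and \(\mathbb E_{P_j}[h]\to0\), then \(P_j\to P_0\). If, in addition, \(\psi_j\) are polynomials of degree less than \(n\) with \(\mathbb E_{P_j}|\psi_j(h)|\to0\), then their coefficients tend to zero.

*Proof* Every cluster point \(P\) of \((P_j)\) has \(\mathbb E_P[h]=0\), and so equals \(P_0\). If the second claim failed, normalizing the coefficients along a subsequence would give a nonzero polynomial \(\psi\) of degree less than \(n\) with \(\mathbb E_{P_0}|\psi(h)|=0\). It would have \(n\) roots, which is impossible. □

**Lemma 2.3** Let \(v\in\mathcal U_m\), let \(\ell_0,\dots,\ell_q\ge v\) be affine functions, and let \((p_0,\dots,p_q)\) be a probability vector. For \(Y\in\mathcal C^m\) and \(P\in\mathcal P\), put
\[
\bar\ell=\sum_ip_i\ell_i,\qquad\Delta=\mathbb E_P[\bar\ell(Y)-v(Y)].
\]
Then \(\Delta\ge0\), and \(p_i\,\mathbb E_P|\ell_i(Y)-\bar\ell(Y)|\le2\Delta\) for every \(i\).

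*Proof* Use \(|\ell_i-\bar\ell|\le(\ell_i-v)+(\bar\ell-v)\) and \(0\le p_i(\ell_i-v)\le\bar\ell-v\). □

Whenever we apply this lemma, \(a_i\) and \(\bar a\) denote the gradients of \(\ell_i\) and \(\bar\ell\). They are nonnegative because \(v\) is nondecreasing. We also write \(\lambda_i=a_i^\top\mathbf 1\) and \(\bar\lambda=\bar a^\top\mathbf 1=\sum_ip_i\lambda_i\).

## 3 Exact scalarization

We begin with the relation that the scalarizations are meant to reproduce.

**Definition 3.1** For \(X,Y\in\mathcal C^m\), write \(X\succeq^{\mathcal Q}Y\) if
\[
\mathbb E_P[u(X)]\ge\mathbb E_P[u(Y)],\qquad\forall u\in\mathcal U_m,\ \forall P\in\mathcal Q.
\]
A function \(u\in\mathcal U_m\) that violates this inequality for some \(P\in\mathcal Q\) is a *witness* for \((X,Y)\).

**Definition 3.2** A *scalarization with \(T\) pieces and \(d\) weights* consists of a nonempty set \(C\subset\mathbb R^d\) and a function
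\[
\theta(c,x)=\min_{1\le t\le T}\{a_t(c)^\top x+b_t(c)\},
\]
where \(a_t,b_t\) are affine in \(c\), and \(a_t(c)\ge0\) on \(C\). It *uses* criterion \(k\) if the \(k\)th component of some \(a_t(c)\), \(c\in C\), is nonzero. We write \(X\succeq_{(2)}^{\theta,C,\mathcal Q}Y\) if
\[
\mathbb E_P[(\eta-\theta(c,X))_+]\le\mathbb E_P[(\eta-\theta(c,Y))_+],\qquad\forall\eta\in\mathbb R,\ c\in C,\ P\in\mathcal Q. \tag{2}
\]

This is the relation of [8], except that we do not require \(C\) to be a convex subset of \(\mathbb R^m_+\). Condition (2) says that no function \(\min\{\theta(c,\cdot),\eta\}\) is a witness. It is therefore implied by \(X\succeq^{\mathcal Q}Y\).

**Definition 3.3** A *system* is a finite collection of scalarizations. It is *exact* for \(\mathcal Q\) if, for all \(X,Y\in\mathcal C^m\), the relations (2) for all its members together imply \(X\succeq^{\mathcal Q}Y\).

Equivalently, every pair that has a witness must have one of the form \(\min\{\theta(c,\cdot),\eta\}\) supplied by the system. We first show that a small witness is always available. The coupling and duality steps are those of the finite Strassen theorem [2,10].

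**Proposition 3.1** Suppose that \(s\le n<\infty\) and that \((X,Y)\) has a witness. Then it has a witness
\[
v(x)=\min_{1\le i\le n}\{a_i^\top x+b_i\}
\]
whose coefficients \(a_{ik}\) are nonnegative and sum to one, with at most \((n-1)^2+1\) of them nonzero.

*Proof* Let \(u\) be a witness. The continuous affine function \(P\mapsto\mathbb E_P[u(X)-u(Y)]\) attains its negative minimum at an extreme point
\[
P=\sum_{i=1}^qp_i\delta_{\xi_i},\qquad q\le n,\quad p_i>0.
\]
Put \(x^i=X(\xi_i)\) and \(y^i=Y(\xi_i)\). Let \(\Pi\) be the polytope of nonnegative \(q\times q\) matrices with both marginals equal to \(p\). Its dimension is \((q-1)^2\).

No \(\pi\in\Pi\) satisfies all the inequalities
\[
\sum_j\pi_{ij}y^j_k\le p_ix^i_k,\qquad i\le q,\ k\le m. \tag{3}
\]
Otherwise, monotonicity and concavity would give \(p_iu(x^i)\ge\sum_j\pi_{ij}u(y^j)\), and summing over \(i\) would contradict the choice of \(P\).

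By Helly's theorem, some subsystem of at most \((q-1)^2+1\) inequalities in (3) already has no solution in \(\Pi\). The minimax theorem gives a probability vector \((a_{ik})\), supported on this subsystem, such that
\[
\min_{\pi\in\Pi}\sum_{i,j}\pi_{ij}a_i^\top y^j>\sum_ip_ia_i^\top x^i.
\]
By linear programming duality, the left side equals \(\sum_jp_jw_j-\sum_ip_ib_i\) for some numbers satisfying \(w_j\le a_i^\top y^j+b_i\) for all \(i,j\). Hence \(v(x)=\min_{i\le q}\{a_i^\top x+b_i\}\) satisfies
\[
\mathbb E_P[v(Y)]\ge\sum_jp_jw_j>\sum_ip_i(a_i^\top x^i+b_i)\ge\mathbb E_P[v(X)].
\]
If \(q<n\), append sufficiently large constant pieces. □

**Theorem 3.1** For all positive integers \(m,n\), there is a system \(\mathcal S_n\) that is exact for every \(\mathcal Q\) with \(s(\mathcal Q)\le n\). Each member has \(n\) pieces, uses at most \((n-1)^2+1\) criteria, and has at most \(n(n-1)\) weights. Its weight set is a polyhedron in the nonnegative orthant.

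*Proof* For each nonempty \(I\subset\{1,\dots,n\}\times\{1,\dots,m\}\) with \(|I|\le(n-1)^2+1\), take
\[
\theta_I(c,x)=\min_{1\le i\le n}\Big\{\sum_{k:(i,k)\in I}a_{ik}x_k+b_i\Big\},
\]
where \(a\ge0\), \(\sum_Ia_{ik}=1\), \(b\ge0\) and \(b_1=0\). The vector \(c\) consists of all but one of the \(a_{ik}\), together with \(b_2,\dots,b_n\). Its dimension is \(|I|+n-2\le n(n-1)\).

Subtract the smallest intercept from the witness in Proposition 3.1 and reorder its pieces. It then has the form \(\theta_I(c,\cdot)\), so (2) fails for large \(\eta\). □

**Remark 3.1** If only the number of pieces matters, one scalarization suffices: take \(I=\{1,\dots,n\}\times\{1,\dots,m\}\).

## 4 Lower bounds on the size of exact scalarizations

Our counterexamples take the benchmark close to \(h\mathbf 1\), with \(h\) from Lemma 2.1. A violation of dominance can then occur only under a distribution close to \(P_0\). This allows us to treat an arbitrary ambiguity set. We start with the number of pieces.

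**Theorem 4.1** Let \(m\ge2\) and \(1\le T<s\). There are \(X,Y\in\mathcal C^m\) that satisfy (2) for every scalarization with at most \(T\) pieces, but have a witness that is a minimum of \(T+1\) nondecreasing affine functions.

*Proof* It suffices to treat \(m=2\), since zero components can be appended to both vectors. Let \(n=T+1\), and take \(h,P_0\) from Lemma 2.1. Choose support points \(t_1<\dots<t_n\) of the law of \(h\) under \(P_0\), and \(\rho>0\) with \(t_{i+1}-t_i\ge3\rho\). Define
\[
\chi_i(t)=\Big(1-\frac{|t-t_i|}{\rho}\Big)_+,\qquad
W=\Big(\sum_{i\text{ odd}}\chi_i(h),\ \sum_{i\text{ even}}\chi_i(h)\Big),
\]
\[
\varepsilon=\tfrac18\min_i\mathbb E_{P_0}[\chi_i(h)]>0,\qquad
L_i(t)=\frac{t_i^2-2t_it}{\rho^2},\qquad L=\min_iL_i.
\]
Fix \(\delta\in(0,\frac12]\) so small that
\[
\mathbb E_{P_0}[L((1-\delta)h)-L(h)]<\varepsilon. \tag{4}
\]
We show that, for all sufficiently small \(\kappa>0\), the pair
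\[
X=((1-\delta)h-\kappa\varepsilon)\mathbf 1,\qquad Y=h\mathbf 1-\kappa W
\]
has the required properties.

*Step 1: a witness with \(n\) pieces.* Let \(k(i)=2\) for odd \(i\) and \(k(i)=1\) for even \(i\). For small \(\kappa\), all pieces of
\[
u(x)=\min_{1\le i\le n}\{x_{k(i)}+\kappa L_i(x_{k(i)})\}
\]
are nondecreasing. We claim that \(\min_i\{L_i(h)-W_{k(i)}\}=L(h)\). This is clear where \(W=0\). Elsewhere, \(|h-t_i|<\rho\) for exactly one \(i\). Then \(W_{k(i)}=0\), and for \(j\ne i\),
\[
L_j(h)-L_i(h)=\rho^{-2}\big((h-t_j)^2-(h-t_i)^2\big)\ge3.
\]
Since \(W\le\mathbf 1\), the claim follows. Uniformly on \(\Xi\), we therefore have
\[
u(Y)=h+\kappa L(h)+O(\kappa^2),\qquad
u(X)=(1-\delta)h+\kappa\big(L((1-\delta)h)-\varepsilon\big)+O(\kappa^2).
\]
By (4) and \(\mathbb E_{P_0}[h]=0\), the function \(u\) is a witness for small \(\kappa\).

*Step 2: an estimate for witnesses with fewer pieces.* Suppose that, along a sequence \(\kappa\to0\), there are \(P\in\mathcal Q\) and
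\[
v=\min\{\ell_0,\ell_1,\dots,\ell_T\}\quad\text{with}\quad\mathbb E_P[v(X)]<\mathbb E_P[v(Y)],
\]
where \(\ell_0\) is constant and the other \(\ell_r\) are nondecreasing and affine. We suppress their dependence on \(\kappa\).

The value \(v(X)\) is a nondecreasing concave piecewise affine function of \(h\). Hence \(\mathbb R\) can be partitioned into intervals \(J_0,\dots,J_T\), possibly empty, such that \(v(X)=\ell_r(X)\) when \(h\in J_r\), and \(J_0\) is empty or unbounded above. Use the notation of Lemma 2.3 with \(p_r=P(h\in J_r)\), and put
\[
S=\sum_r\mathbb E_P[a_r^\top W;\,h\in J_r]\ge0.
\]
Since \(v\le\ell_r\) and \(\mathbb E_P[v(Y)]=\bar\ell(\mathbb E_PY)-\Delta\),
\[
\begin{aligned}
\mathbb E_P[v(Y)]
&\le(1-\delta)\sum_r\mathbb E_P[\ell_r(Y);h\in J_r]+\delta\big(\bar\ell(\mathbb E_PY)-\Delta\big)\\
&=\sum_r\mathbb E_P\big[\ell_r((1-\delta)Y+\delta\mathbb E_PY);h\in J_r\big]-\delta\Delta.
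\end{aligned}
\]
Moreover,
\[
(1-\delta)Y+\delta\mathbb E_PY\le X+(\kappa\varepsilon+\delta\mathbb E_P[h])\mathbf 1-(1-\delta)\kappa W.
\]
Combining these inequalities with \(\mathbb E_P[v(X)]<\mathbb E_P[v(Y)]\) gives
\[
\delta\Delta+\delta\bar\lambda\,(-\mathbb E_P[h])+(1-\delta)\kappa S<\bar\lambda\kappa\varepsilon. \tag{5}
\]
All three terms on the left are nonnegative. Thus \(\bar\lambda>0\), and we rescale \(v\) and its pieces so that \(\bar\lambda=1\). Now (5) yields \(\Delta\to0\), \(\mathbb E_P[h]\to0\) and
\[
S<2\varepsilon. \tag{6}
\]
By Lemma 2.2, \(P\to P_0\). Since \(p_r\lambda_r\le1\), we have uniformly on \(\Xi\)
\[
p_r(\ell_r(Y)-\bar\ell(Y))=p_r(\ell_r(0)-\bar\ell(0))+p_r(\lambda_r-1)h+O(\kappa).
\]
Lemmas 2.3 and 2.2 therefore imply
\[
\max_r\,p_r|\lambda_r-1|\to0. \tag{7}
\]
In particular \(p_0\to0\), because \(\lambda_0=0\).

*Step 3: counting the pieces.* For small \(\kappa\), each measure \(\nu_i(B)=\mathbb E_P[\chi_i(h);h\in B]\) has mass at least \(7\varepsilon\). Choose a median \(\tau_i\in[t_i-\rho,t_i+\rho]\) of \(\nu_i\). If \(\tau_i\in J_0\), then \(p_0\ge7\varepsilon/2\), so eventually no median belongs to \(J_0\).

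The \(T+1\) medians then lie in \(T\) intervals, and some \(J_r\) contains two consecutive ones, \(\tau_i\) and \(\tau_{i+1}\). This interval carries at least half of both \(\nu_i\) and \(\nu_{i+1}\). These two measures contribute to different components of \(W\), so
\[
\mathbb E_P[W;h\in J_r]\ge\tfrac72\varepsilon\mathbf 1,\qquad p_r\ge\tfrac72\varepsilon.
\]
By (7), \(\lambda_r\to1\). Thus \(S\ge\frac72\varepsilon\lambda_r>2\varepsilon\) for small \(\kappa\), contradicting (6). □

**Remark 4.1** For \(m\ge2\), each additional piece strictly strengthens the available tests until \(s\) pieces are reached, and further pieces add nothing. In particular, linear scalarization can be exact only if \(s=1\). In that case \(X\succeq^{\mathcal Q}Y\) simply means that \(X(\xi)\ge Y(\xi)\) whenever \(\delta_\xi\in\mathcal Q\).

To bound the numbers of criteria and weights, we construct pairs whose witnesses must all contain approximately prescribed pieces.

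**Definition 4.1** Let \(A\) be a nonnegative \(q\times m\) matrix with rows \(\alpha_1,\dots,\alpha_q\) and row supports \(I_1,\dots,I_q\). We call \(A\) *\(n\)-admissible* if

(i) \(2\le q\le n\), the sets \(I_i\) are nonempty and distinct, and \(|I_q|=1\);

(ii) there is a linear map \(\Lambda:\mathbb R^m\to\mathbb R^{n-2}\) such that, for every \(i\), the vectors in \(\ker\Lambda\) supported in \(I_i\) are exactly the multiples of \(\alpha_i\).

Admissibility is preserved by positive scaling of rows and columns, and by appending zero columns.

**Lemma 4.1** Let \(n\ge2\).

(i) If \(2\le r\le\min\{m,(n-1)^2+1\}\), there is an \(n\)-admissible matrix with \(\min\{n,r\}\) rows and exactly \(r\) nonzero entries, one in each of the first \(r\) columns.

(ii) If \(m\ge n+2\), there is an \(n\)-admissible matrix with \(n\) rows and \((n-1)^2+1\) nonzero entries.

*Proof* (i) Put \(q=\min\{n,r\}\). Since \(q-1\le r-1\le(q-1)(n-1)\), we can partition \(\{1,\dots,r\}\) into \(q\) nonempty blocks \(I_i\) of size at most \(n-1\), with \(|I_q|=1\). Let \(\alpha_i\) be the indicator vector of \(I_i\). Define \(\Lambda\) separately on each block, with kernel \(\mathbb R\alpha_i\) there. This is possible because \(|I_i|-1\le n-2\).

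(ii) We may assume \(m=n+2\). Let \(\alpha_n\) be the last unit vector. For \(i<n\), set
\[
A_{ik}=(k-i)(k-i-1)\quad(1\le k\le n+1),\qquad A_{i,n+2}=0.
\]
Each of these \(n-1\) rows is nonnegative and has \(n-1\) nonzero entries. Let \(R\) be spanned by \(\alpha_n\) and the vectors \((\psi(1),\dots,\psi(n+1),0)\), where \(\psi\) is a polynomial of degree at most two. Then \(R\) has codimension \(n-2\), so \(R=\ker\Lambda\) for a suitable \(\Lambda\). Condition (ii) is clear for \(i=n\). For \(i<n\), it holds because such a polynomial with roots \(i\) and \(i+1\) is unique up to a factor. □

**Proposition 4.1** Let \(n\le s\), and let \(A\) be \(n\)-admissible with \(A\mathbf 1=\mathbf 1\). For each \(\kappa>0\) there are \(X^\kappa,Y^\kappa\in\mathcal C^m\) and points \(x^1,\dots,x^q\in\mathbb R^m\), depending on \(\kappa\), with the following properties.

(i) The pair \((X^\kappa,Y^\kappa)\) has a witness.

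(ii) Along any sequence \(\kappa\to0\), choose any witnesses \(v\) for these pairs and any affine functions \(\ell_i\ge v\) with \(\ell_i(x^i)=v(x^i)\). Then there are \(\lambda>0\) and \(b\in\mathbb R\), depending on \(\kappa\) but not on \(i\), such that
\[
(\ell_i(x)-b)/\lambda\ \longrightarrow\ \alpha_i^\top x\quad\text{coefficientwise},\qquad i=1,\dots,q.
\]

*Proof* Take \(h,P_0\) from Lemma 2.1. On the polynomials of degree less than \(n\), the form \(\mathbb E_{P_0}[\psi(h)\tilde\psi(h)]\) is an inner product. Let \(\mathcal H\) be the orthogonal complement of the affine polynomials. It has dimension \(n-2\). Identifying it with \(\mathbb R^{n-2}\), write \(\Lambda a=a^\top w\), where \(w=(w_1,\dots,w_m)\in\mathcal H^m\). Then \(\mathbb E_{P_0}[w(h)]=0\) and \(\alpha_i^\top w=0\) for every \(i\).

Cover \(\mathbb R\) by closed intervals \(J_1,\dots,J_q\) with disjoint interiors such that \(P_0(h\in\operatorname{int}J_i)>0\). With \(\operatorname{dist}(\cdot,\emptyset)=\infty\), define
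\[
Y^\kappa=h\mathbf 1+\kappa w(h),\qquad
X_k^\kappa=-\kappa^2+\min\Big\{\kappa,\ \operatorname{dist}\Big(h,\bigcup_{i:k\in I_i}J_i\Big)\Big\}.
\]
Let \(x^i_k=-\kappa^2\) for \(k\in I_i\), and \(x^i_k=\kappa-\kappa^2\) otherwise. We now drop the superscript \(\kappa\).

(i) For \(u(x)=\min_i\alpha_i^\top x\), we have \(u(Y)=h\) and \(u(X)=-\kappa^2\). Hence \(u\) is a witness under \(P_0\).

(ii) Let \(P\in\mathcal Q\) satisfy \(\mathbb E_P[v(X)]<\mathbb E_P[v(Y)]\). Put \(x^0=-\kappa^2\mathbf 1\), and choose an affine majorant \(\ell_0\) touching \(v\) at \(x^0\). The events
\[
D_i=\{\operatorname{dist}(h,J_j)\ge\kappa\text{ for all }j\ne i\},\qquad i=1,\dots,q,
\]
are disjoint. Let \(D_0\) be the complement of their union. Then \(X\ge x^i\) on \(D_i\) for \(i=0,\dots,q\).

Use the notation of Lemma 2.3 with \(p_i=P(D_i)\), and put \(\gamma_i=\sum_{k\notin I_i}a_{ik}\) for \(i\ge1\). We have
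\[
\mathbb E_P[v(X)]\ge\sum_{i=0}^qp_i\ell_i(x^i)=\bar\ell(0)-\kappa^2\bar\lambda+\kappa\sum_{i=1}^qp_i\gamma_i,
\]
\[
\mathbb E_P[v(Y)]=\bar\ell(0)+\bar\lambda\mathbb E_P[h]+\kappa\bar a^\top\mathbb E_P[w(h)]-\Delta.
\]
Consequently,
\[
\Delta+\bar\lambda(-\mathbb E_P[h])+\kappa\sum_{i=1}^qp_i\gamma_i<\kappa^2\bar\lambda+\kappa\bar a^\top\mathbb E_P[w(h)]. \tag{8}
\]
The terms on the left are nonnegative, so \(\bar a\ne0\). Rescale \(v\) and the \(\ell_i\) so that \(\bar\lambda=1\).

The right side of (8) is now \(O(\kappa)\), so \(P\to P_0\) by Lemma 2.2. This gives \(\mathbb E_P[w(h)]\to0\), and the right side is in fact \(o(\kappa)\). Weak convergence also gives \(\liminf p_i>0\) for \(i\ge1\). Hence \(\Delta=o(\kappa)\) and \(\gamma_i\to0\).

For \(i\ge1\), Lemma 2.3 shows that
\[
\ell_i(Y)-\bar\ell(Y)=(\ell_i(0)-\bar\ell(0))+(\lambda_i-1)h+\kappa(a_i-\bar a)^\top w(h)
\]
has \(L^1(P)\) norm \(o(\kappa)\). Divide by \(\kappa\), apply Lemma 2.2, and separate the affine part from the part in \(\mathcal H\). We obtain
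\[
\ell_i(0)-\bar\ell(0)\to0,\qquad\lambda_i\to1,\qquad\Lambda(a_i-\bar a)\to0. \tag{9}
\]

Since \(|I_q|=1\), the limits \(\gamma_q\to0\) and \(\lambda_q\to1\) give \(a_q\to\alpha_q\). Thus \(\Lambda a_q\to0\), and (9) gives \(\Lambda a_i\to0\) for every \(i\ge1\). The vectors \(a_i\) are bounded. Each of their cluster points lies in \(\ker\Lambda\), is supported in \(I_i\), and has coordinate sum one. By admissibility, it equals \(\alpha_i\). Subtracting \(\bar\ell(0)\) from the rescaled functions proves (ii). □

The first consequence is that the Helly bound in Proposition 3.1 is sharp for every ambiguity set.

**Theorem 4.2** Let \(2\le r\le\min\{m,(s-1)^2+1\}\). There are \(X,Y\in\mathcal C^m\) such that \(X\succeq^{\mathcal Q}Y\) fails, although this relation holds for every pair of corresponding subvectors with \(r-1\) criteria.

*Proof* Choose a finite \(n\le s\) with \(r\le(n-1)^2+1\). Normalize the rows of the matrix in Lemma 4.1(i) to sum to one, and apply Proposition 4.1.

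Fix \(k\le r\). If a witness does not depend on \(x_k\), then each of its affine majorants has zero \(k\)th coefficient. Some \(\alpha_i\) has a positive \(k\)th coefficient, so Proposition 4.1(ii) rules out such witnesses along any sequence \(\kappa\to0\). For small \(\kappa\), every witness therefore depends on all of \(x_1,\dots,x_r\). □

The second consequence bounds the number of weights, however many pieces and scalarizations are allowed.

**Theorem 4.3** Let \(n\le s\), and let \(A\) be an \(n\)-admissible \(q\times m\) matrix with \(N\) nonzero entries. Every exact system contains a scalarization with at least \(N+q-2\) weights.

*Proof* Suppose that all members of an exact system have at most \(d\) weights. Fix a member and piece indices \(t_1,\dots,t_q\). As \(c\) and \(\lambda,b\in\mathbb R\) vary, the tuples of affine functions
\[
\big(\lambda(a_{t_i}(c)^\top x+b_{t_i}(c))+b\big)_{i=1}^q
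\]
lie in a linear space of dimension at most \(d+2\). Let \(\mathcal F\) be the union of these finitely many spaces. It is closed.

Fix \(y,\mu\in(0,\infty)^m\) and \(\beta\in\mathbb R^m\). Apply Proposition 4.1 to the admissible matrix with entries \(A_{ik}y_k/(Ay)_i\), and define the affine bijection \(\phi\) by
\[
\phi(x)_k=(\mu_kx_k+\beta_k)/y_k.
\]
Composition with \(\phi\) or \(\phi^{-1}\) preserves \(\mathcal U_m\). Hence \((\phi^{-1}(X^\kappa),\phi^{-1}(Y^\kappa))\) has a witness. By exactness, it has one of the form \(u=\min\{\theta(c,\cdot),\eta\}\). Then \(u\circ\phi^{-1}\) is a witness for \((X^\kappa,Y^\kappa)\).

Let \(g_i\) be an affine piece of \(u\) that is active at \(\phi^{-1}(x^i)\). Apply Proposition 4.1(ii) to \(\ell_i=g_i\circ\phi^{-1}\). After a common shift and rescaling, \((g_1,\dots,g_q)\) converges to
\[
\Psi(y,\mu,\beta)=\left(\frac{\sum_kA_{ik}(\mu_kx_k+\beta_k)}{(Ay)_i}\right)_{i=1}^q.
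\]
The limiting functions are nonconstant, so eventually no \(g_i\) is the constant \(\eta\). Thus \(\Psi(y,\mu,\beta)\in\mathcal F\).

The domain of \(\Psi\) is open and is covered by the preimages of finitely many linear spaces. These preimages are relatively closed, so one of them has nonempty interior. Since \(\Psi\) is rational, the corresponding space contains its entire image.

It remains to bound the dimension of the span of this image. Consider the \(N+q\) coefficient functions
\[
\frac{A_{ik}\mu_k}{(Ay)_i}\quad(A_{ik}\ne0),\qquad\frac{(A\beta)_i}{(Ay)_i}\quad(1\le i\le q). \tag{10}
\]
The rows of \(A\) have distinct supports, so the functions \(1/(Ay)_i\) have distinct polar hyperplanes and are linearly independent. In a linear relation among the functions (10), comparing the coefficients of each \(\mu_k\) and each \(\beta_k\) therefore shows that the relation is trivial. Hence the image of \(\Psi\) spans a space of dimension \(N+q\), and \(d+2\ge N+q\). □

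We can now collect the upper and lower bounds.

**Theorem 4.4** Let Assumption 2.1 hold and \(m\ge2\). An exact system exists if and only if \(s<\infty\). In that case, every exact system contains

(i) a member with at least \(s\) pieces;

(ii) a member using at least \(\min\{m,(s-1)^2+1\}\) criteria;

(iii) a member with at least \(s(s-1)\) weights, provided that \(m\ge s+2\).

No member of the exact system \(\mathcal S_s\) exceeds any of these three numbers.

*Proof* Theorem 3.1 gives existence and the last assertion. Theorem 4.1 gives (i) and excludes exact systems when \(s=\infty\). Assertions (ii) and (iii) are trivial for \(s=1\). For \(s\ge2\), assertion (ii) follows from Theorem 4.2. Assertion (iii) follows from Theorem 4.3 and Lemma 4.1(ii), since \((s-1)^2+1+s-2=s(s-1)\). □

The model in [8] has as many weights as criteria. For \(m\ge3\), we can say exactly when this is enough.

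**Corollary 4.1** Let \(m\ge3\). An exact system whose weight sets are convex subsets of \(\mathbb R_+^m\) exists if and only if \(s(s-1)\le m\).

*Proof* For sufficiency, append zero weights to the members of \(\mathcal S_s\). For necessity, \(s\) is finite by Theorem 4.4. Suppose that \(s(s-1)>m\), so that \(s\ge3\). Put \(r=\min\{m,(s-1)^2+1\}\). By Lemma 4.1(i) and Theorem 4.3, some member has at least \(r+\min\{s,r\}-2\) weights. This number is at least \(m+1\) if \(r=m\), and equals \(s(s-1)>m\) otherwise. □

## 5 Standard ambiguity sets and the resulting optimization problems

To apply these results, we need the value of \(s\). The bound in (i) below is classical [15], and (iii) corresponds to the known structure of worst-case Wasserstein distributions [18]. We include the short proofs.

**Proposition 5.1**

(i) If \(\mathcal Q=\{P\in\mathcal P:\mathbb E_P[f]\in K\}\), with \(f:\Xi\to\mathbb R^M\) continuous and \(K\) closed and convex, then \(s\le M+1\).

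(ii) Let \(\Xi\subset\mathbb R^l\) be a compact convex set with nonempty interior. If \(\mathcal Q\) consists of all measures sharing the moments of degree at most \(e\ge1\) with a given probability density on \(\Xi\), then \(s=\binom{l+e}{e}\).

(iii) If \(\mathcal Q\) is a closed Wasserstein ball of finite order around a measure with \(N\) atoms, then \(s\le N+1\).

(iv) If all members of \(\mathcal Q\) have the same support, then \(s\) is the number of points in that support.

*Proof* (i) If \(P\in\mathcal Q\) has at least \(M+2\) support points, partition \(\Xi\) into \(M+2\) sets of positive probability. Some nonzero function \(g\), constant on each of these sets, satisfies \(\mathbb E_P[g]=0\) and \(\mathbb E_P[gf]=0\). For small \(t>0\), the measures \((1\pm tg)P\) are distinct members of \(\mathcal Q\), so \(P\) is not extreme.

(ii) Let \(f\) list the \(M=\binom{l+e}{e}-1\) nonconstant monomials of degree at most \(e\), and let \(\bar f\) be the prescribed moment vector. It is interior to \(\operatorname{conv}f(\Xi)\). Otherwise, a nonzero polynomial that is nonnegative on \(\Xi\) would have zero integral against the given density.

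Thus \(\bar f\) is interior to the convex hull of finitely many points \(f(\xi_j)\), and this persists under small perturbations of the \(\xi_j\). A nonzero polynomial cannot vanish on an open set. We may therefore perturb the \(\xi_j\), one at a time, so that any \(M+1\) of the points \(\bar f,f(\xi_1),f(\xi_2),\dots\) are affinely independent.

By Carathéodory's theorem, \(\bar f\) is a convex combination of \(M+1\) of the \(f(\xi_j)\). By affine independence, the weights are positive and unique. The resulting measure is the only member of \(\mathcal Q\) carried by these points, so it is extreme. Together with (i), this gives \(s=M+1\).

(iii) The ball is the set of \(\Xi\)-marginals of the probability measures on \(\{1,\dots,N\}\times\Xi\) that satisfy \(N-1\) marginal equations and one transportation cost inequality. Every extreme point of the ball is the marginal of an extreme point of this moment set, since its preimage is a nonempty compact face. Apply (i).

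(iv) This is immediate from the definition. □

Now consider the dominance constrained problem
\[
\min_{z\in Z_0}\ \Phi(z)\qquad\text{s.t.}\qquad G(z,\cdot)\succeq^{\mathcal Q}Y, \tag{11}
\]
where \(Y\) and all \(G(z,\cdot)\) belong to \(\mathcal C^m\).

**Theorem 5.1** Let \(\mathcal Q\) be defined by \(M\) moment conditions as in Proposition 5.1(i). Then (11) has the same feasible set as the problem with constraints
\[
G(z,\cdot)\succeq_{(2)}^{\theta,C,\mathcal Q}Y,\qquad(\theta,C)\in\mathcal S_{M+1}.
\]
Each scalarization has \(M+1\) pieces, uses at most \(M^2+1\) criteria, and has at most \(M(M+1)\) weights. The same system is exact for every nonempty discretization \(\mathcal Q_N=\{P\in\mathcal Q:\operatorname{supp}P\subset\{\xi_1,\dots,\xi_N\}\}\).

*Proof* Apply Proposition 5.1(i) on \(\Xi\) and on \(\{\xi_1,\dots,\xi_N\}\), and then use Theorem 3.1. □

Thus refining the discretization of [7,8] never requires a larger scalarization. For example, suppose that a scalar risk factor on a compact interval is known only to share its mean and variance with some density. Then \(s=3\). Three pieces, five criteria and six weights per scalarization suffice, and for \(m\ge5\) none of these numbers can be lowered.

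By contrast, the density bound in [8, Section 3] makes all members of \(\mathcal Q\) mutually absolutely continuous. If their common support is infinite and \(m\ge2\), then Proposition 5.1(iv) and Theorem 4.4 show that no system is exact.

**Remark 5.1** A failure of exactness always changes the optimal value of some instance of (11). Suppose that \((X,Y)\) satisfies all relations of a system but has a witness. Minimize \(z\ge0\) with \(G(z,\cdot)=X+z\mathbf 1\). The scalarized problem has value zero. Problem (11) has a positive value, because the witness remains a witness for small \(z\).

## 6 Conclusion

For continuous outcomes with at least two criteria on a compact metric space, and any weakly closed convex ambiguity set, finitely many min-biaffine scalarizations can reproduce utility-based robust dominance exactly when the extreme distributions have bounded support size. With \(s\) the largest such size, the optimal number of pieces is \(s\), and the optimal number of criteria per scalarization is \(\min\{m,(s-1)^2+1\}\). The optimal number of weights is \(s(s-1)\) when \(m\ge s+2\).

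Two questions remain open. For \(m<s+2\), our results bound the optimal number of weights but do not determine it in general. Also, our lower bounds concern systems that must work for all continuous outcomes and benchmarks. Smaller systems may suffice for a fixed benchmark, or for outcomes that are affine in the risk factors.
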